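# A Drift-Free Proof of the Performance Guarantee for Energy-Aware Online Task Offloading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Mao, Shang, Liu, and Yang showed that their online offloading algorithm, BDMA-based DPP, meets a time average energy budget with time average latency at most $R\rho^*+BD/V$, where $\rho^*$ is the optimal latency. This paper gives a short, self-contained proof for the same algorithm. We assume that some policy meets the budget with finite average latency, and that the electricity price is a periodic trend plus iid integrable noise. Both conclusions come from one deterministic inequality with two nonnegative terms on its left side. The first term bounds the latency in every slot, so the additive term $BD/V$ disappears. The second gives the budget constraint through the law of large numbers. The proof uses no Lyapunov function, no optimal stationary policy, and no slack in the budget.**

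***Index Terms*—Online Task Offloading, Frequency Scaling, Sample-Path Analysis**

## I. Introduction

An edge operator can shorten the latency of offloaded tasks by running its servers faster, at the price of a larger electricity bill. Liu *et al.* [1] study this trade-off under a long-run cost budget. Their algorithm, BDMA-based DPP, records overspending in a virtual queue, assigns tasks by best responses in a congestion game, and then tunes the clock frequencies.

Their main result [1, Theorem 4] states that the algorithm meets the budget and has time average expected latency at most

$$R\rho^*+\frac{BD}{V},\qquad R=\frac{2.62\,R_F}{1-8\lambda}. \tag{1}$$

Here $\rho^*$ is the optimal time average latency, $B$ is a constant, and $D$ is the period of the system states. The numbers $V>0$ and $\lambda\in[0,1/8)$ are parameters of the algorithm, and $R_F$ is the largest ratio between a server's highest and lowest frequency.

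The route in [1] imports an approximation theorem for the game, establishes an optimal policy that depends only on the current state, and extends the drift-plus-penalty analysis to periodic states and multiplicative errors. The last step is deferred to a technical report [2].

Our starting point is that the factor $R_F$ already pays for the worst possible choice of frequencies. The algorithm can therefore be compared, in the same slot, with the *fastest* decision in latency and the *cheapest* decision in energy, although these are different decisions. Latency never has to be traded against energy across slots. The contributions are the following.

- We prove that in every slot, for arbitrary system states, the latency is at most $R$ times the least latency possible in that slot. This gives (1) with $B=0$.
- We derive the budget constraint from the same inequality. This step assumes feasibility with finite average latency and a periodic price with iid integrable noise. It needs no independence or periodicity of tasks and channels.
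- We prove everything that is needed about the game. The only outside tools are the Cauchy–Schwarz inequality, the strong law of large numbers, and Fatou's lemma.

Section II reviews earlier work. Section III states the model, and Section IV records two properties of the latency. Section V describes the algorithm and proves the theorem. Section VI concludes.

## II. Related Works

The model and algorithm are from [1], which takes its analysis of the game from [3]. The argument closest to ours is the proof of [1, Theorem 3], which also passes through the lowest frequencies. That proof uses one comparison decision for both latency and energy. Our Lemma 2 follows the same chain of inequalities but separates the two comparisons, and this is what makes the drift analysis unnecessary. We have not consulted the report [2], so our account of the original proof follows [1].

The drift-plus-penalty method is developed by Neely in [4], with a short analysis for iid states in [5]. It sums a quadratic drift inequality against a stationary policy. In [6], Neely treats states with decaying memory, and in [7] he compares with lookahead policies over frames. In [8], Balseiro *et al.* treat periodic inputs through duality and a regret bound for mirror descent. These analyses couple the objective with the constraint over time in order to approach the optimum. We show that (1) needs no such coupling.

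Our budget argument uses two familiar ideas from queueing. That a large backlog forces a frugal decision underlies the deterministic queue bounds in [9]. Bounding a backlog by a maximum of partial sums goes back at least to Loynes [10]; see also the rate stability theorem in [6].

The ideas in our Lemma 1 are also known. The potential for linear weighted congestion games is due to Fotakis *et al.* [11], and the golden-ratio bound by Cauchy–Schwarz is due to Awerbuch *et al.* [12]. Sharper bounds for approximate equilibria appear in [13], [14]. Jošilo and Dán [15] apply such games to offloading.

## III. System Model and Problem Formulation

### A. System Model

There are $I$ mobile devices, $K$ base stations, and $N$ servers. In slot $t=1,2,\ldots$, device $i$ has a task of size $f_{i,t}\ge0$ and data length $d_{i,t}\ge 0$. It is assigned a pair $z_i=(k_i,n_i)$, consisting of a base station and a server, from a nonempty set of admissible pairs. The profile $\mathbf z=(z_1,\ldots,z_I)$ encodes the binary variables $(\mathbf x_t,\mathbf y_t)$ of [1].

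Base station $k$ has access and fronthaul bandwidths $W_k^A$ and $W_k^F$, with spectrum efficiencies $h_{i,k,t}$ and $h_k^F$. The suitability of server $n$ for device $i$ is $\sigma_{i,n}$. These quantities are positive on admissible pairs.

Server $n$ runs at a frequency $\omega_n\in[F_n^L,F_n^U]$, where $F_n^L>0$. Frequency vectors $\Omega=(\omega_1,\ldots,\omega_N)$ always range over this box. Let $\Omega^L=(F_1^L,\ldots,F_N^L)$ and $R_F=\max_n F_n^U/F_n^L$. The latency in slot $t$ is the objective defined in [1, (18)–(20)]:

$$
\begin{aligned}
T_t(\mathbf z,\Omega)={}&\sum_{n=1}^N\frac1{\omega_n}\Big(\sum_{i:\,n_i=n}\sqrt{f_{i,t}/\sigma_{i,n}}\Big)^2
+\sum_{k=1}^K\frac1{W_k^A}\Big(\sum_{i:\,k_i=k}\sqrt{d_{i,t}/h_{i,k,t}}\Big)^2\\
&+\sum_{k=1}^K\frac1{W_k^F}\Big(\sum_{i:\,k_i=k}\sqrt{d_{i,t}/h_k^F}\Big)^2.
\end{aligned}\tag{2}
$$

Server $n$ consumes energy $g_n(\omega_n)$. The function $g_n$ is convex on a compact interval and hence bounded. With electricity price $p_t$ and budget $\bar C$, the overspending in slot $t$ is

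$$\Theta(\Omega,p_t)=p_t\sum_{n=1}^N g_n(\omega_n)-\bar C .$$

As in [1], $p_t=\bar p_t+e_t$, where $\bar p_t$ is deterministic with period $D$ and the $e_t$ are iid. We take $\mathbb E|e_t|<\infty$, so that expected costs are defined. The tasks and channels may follow any random process.

### B. Problem Formulation

A policy chooses $(\mathbf z_t,\Omega_t)$ after seeing the state of slot $t$. The problem called *EOTO* in [1] is

$$
\begin{aligned}
\min\quad&\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[T_t(\mathbf z_t,\Omega_t)]\\
\text{s.t.}\quad&\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Theta(\Omega_t,p_t)]\le0 .
\end{aligned}\tag{EOTO}
$$

Let $\rho^*$ be the infimum of the objective over feasible policies. We write upper limits where [1] writes limits, so that convergence is not presupposed.

## IV. Problem Simplification

We need only two properties of (2). First, frequencies change the latency by a factor of at most $R_F$. Since $1/\omega_n\le1/F_n^L\le R_F/\omega_n'$ and $R_F\ge1$,

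$$T_t(\mathbf z,\Omega)\le T_t(\mathbf z,\Omega^L)\le R_F\,T_t(\mathbf z,\Omega')\qquad\text{for all }\mathbf z,\Omega,\Omega'. \tag{3}$$

Second, the latency is a squared Euclidean norm. Fix $t$ and $\Omega$, and take one coordinate for each server, access link, and fronthaul link. For $z_i=(k,n)$, let $v_i(z_i)$ have the entries

$$\sqrt{\frac{f_{i,t}}{\omega_n\sigma_{i,n}}},\qquad\sqrt{\frac{d_{i,t}}{W_k^Ah_{i,k,t}}},\qquad\sqrt{\frac{d_{i,t}}{W_k^Fh_k^F}}$$

on the three resources that $z_i$ uses, and zeros elsewhere. These vectors are nonnegative, and

$$T_t(\mathbf z,\Omega)=\Big\|\sum_iv_i(z_i)\Big\|^2=\sum_ic_i(\mathbf z),\qquad c_i(\mathbf z)=\Big\langle v_i(z_i),\sum_jv_j(z_j)\Big\rangle. \tag{4}$$

The quantity $c_i(\mathbf z)$ is the latency of device $i$, which is its cost in the congestion game of [1]. (Section V-B of [1] prints the server weight as $\sqrt{f_{i,t}/\omega_{n,t}}$. We use $\sqrt{f_{i,t}/\sigma_{i,n}}$, as its equivalence between the game and (2) requires.)

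## V. Algorithm and Analysis

BDMA-based DPP has parameters $V>0$ and $\lambda\in[0,1)$, and a number of rounds $J\ge1$. It starts from a backlog $Q(1)\ge0$. In slot $t$, it calls BDMA on the objective

$$f(\mathbf z,\Omega)=V\,T_t(\mathbf z,\Omega)+Q(t)\,\Theta(\Omega,p_t)$$

and executes the returned decision $(\bar{\mathbf z}_t,\bar\Omega_t)$. Write

$$\ell_t=T_t(\bar{\mathbf z}_t,\bar\Omega_t),\qquad\theta_t=\Theta(\bar\Omega_t,p_t)$$

for the resulting latency and overspending. The backlog becomes

$$Q(t+1)=\max\{Q(t)+\theta_t,0\}. \tag{5}$$

### A. The Per-Slot Algorithm BDMA

BDMA starts from $\Omega=\Omega^L$ and runs $J$ rounds. Each round computes a profile by running CGBA (described below) at the current frequencies. It then replaces the frequencies by a minimizer of $f$ for that profile. BDMA returns the best of the $J$ resulting pairs, as measured by $f$.

Let $\hat{\mathbf z}_t$ be the profile of the first round, which is computed at $\Omega^L$. The returned pair is at least as good as the first pair, so

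$$V\ell_t+Q(t)\theta_t\le V\,T_t(\hat{\mathbf z}_t,\Omega)+Q(t)\,\Theta(\Omega,p_t)\qquad\text{for every }\Omega. \tag{6}$$

### B. The Assignment Algorithm CGBA

CGBA starts from any profile $\mathbf z$ and stops as soon as

$$(1-\lambda)\,c_i(\mathbf z)\le c_i(z_i',\mathbf z_{-i})\qquad\text{for all }i\text{ and all admissible }z_i'. \tag{7}$$

Until then, a device with the largest available cost reduction switches to a best response. Every such move strictly lowers the mover's cost.

Let $\varphi=(1+\sqrt5)/2$ and $\kappa=\varphi^2/(1-\lambda)^2$.

**Lemma 1.** *At any frequencies $\Omega$, CGBA stops, and its output $\hat{\mathbf z}$ satisfies $T_t(\hat{\mathbf z},\Omega)\le\kappa\,T_t(\mathbf z,\Omega)$ for every profile $\mathbf z$.*

*Proof.* In the sum $\sum_{j\le j'}\langle v_j(z_j),v_{j'}(z_{j'})\rangle$, the terms involving device $i$ add up to $c_i(\mathbf z)$. Every move therefore strictly lowers this sum. There are finitely many profiles, so CGBA stops.

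Let $u=\sum_iv_i(\hat z_i)$ and $w=\sum_iv_i(z_i)$. By (7) and nonnegativity of the vectors,

$$(1-\lambda)\,c_i(\hat{\mathbf z})\le\langle v_i(z_i),\,u-v_i(\hat z_i)+v_i(z_i)\rangle\le\langle v_i(z_i),\,u+w\rangle .$$

Summing over $i$ and applying Cauchy–Schwarz gives $(1-\lambda)\|u\|^2\le\|u\|\|w\|+\|w\|^2$. Thus $a=(1-\lambda)\|u\|$ satisfies $a^2\le a\|w\|+\|w\|^2$, and so $a\le\varphi\|w\|$. Squaring and using (4) proves the claim. □

### C. Performance Analysis

We use the following weakening of [1, Assumption 1]. It requires neither an optimal policy nor slack in the budget.

**Assumption 1.** Some feasible policy has finite time average latency. That is, $\rho^*<\infty$.

Set $R_0=\kappa R_F$, and define

$$\ell_t^*=\min_{\mathbf z,\Omega}T_t(\mathbf z,\Omega),\qquad m_t=\inf_\Omega\Theta(\Omega,p_t),\qquad b_t=\sup_\Omega|\Theta(\Omega,p_t)| .$$

Thus $\ell_t^*$ is the least latency in slot $t$ regardless of cost, and $m_t$ is the least overspending regardless of latency. The next lemma compares the algorithm with both at once.

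**Lemma 2.** *In every slot and on every sample path,*

$$V\ell_t+Q(t)\,(\theta_t-m_t)\le VR_0\,\ell_t^* . \tag{8}$$

*Proof.* Let $(\mathbf z^*,\Omega^*)$ attain $\ell_t^*$. For every $\Omega$, inequality (3), Lemma 1 at $\Omega^L$, and (3) again give

$$T_t(\hat{\mathbf z}_t,\Omega)\le T_t(\hat{\mathbf z}_t,\Omega^L)\le\kappa\,T_t(\mathbf z^*,\Omega^L)\le\kappa R_F\,T_t(\mathbf z^*,\Omega^*)=R_0\,\ell_t^* .$$

Insert this into (6) and take the infimum over $\Omega$. □

When prices are high, even the cheapest decision may exceed the budget. The next lemma, which does not involve the algorithm, shows that such stretches are negligible.

**Lemma 3.** *Under the price model of Section III and Assumption 1, the variable*

$$Z_T=\max_{1\le s\le T}\Big(b_s+\sum_{t=s+1}^Tm_t\Big)$$

*satisfies $\mathbb E[Z_T]/T\to0$.*

*Proof.* Let $A_T=\sum_{t\le T}m_t$ and $H_T=\sum_{t\le T}b_t$. Note that $0\le Z_T\le H_T$. The pair $(m_t,b_t)$ is a fixed Lipschitz function of $p_t$, so these pairs are integrable and iid along each residue class modulo $D$. Hence $\mathbb E[A_T]/T$ and $\mathbb E[H_T]/T$ have finite limits $\mu$ and $\nu$. By the strong law of large numbers, $A_T/T\to\mu$ and $H_T/T\to\nu$ almost surely.

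Every policy has $\Theta(\Omega_t,p_t)\ge m_t$, so feasibility gives $\mu\le0$. Therefore

$$Z_T\le\max_{s\le T}b_s+2\max_{s\le T}|A_s-\mu s| .$$

Almost surely, both $b_s=H_s-H_{s-1}$ and $|A_s-\mu s|$ are $o(s)$, so their maxima over $s\le T$ are $o(T)$. Thus $Z_T/T\to0$ almost surely. Fatou's lemma applied to $(H_T-Z_T)/T\ge0$ now gives $\nu\le\nu-\limsup_T\mathbb E[Z_T]/T$. □

We can now prove the main result.

**Theorem 1.** *Consider the model of Section III under Assumption 1. For every $V>0$, $\lambda\in[0,1)$, $J\ge1$, and $Q(1)\ge0$, BDMA-based DPP satisfies $\ell_t\le R_0\ell_t^*$ in every slot, and*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\ell_t]\le R_0\,\rho^*, \tag{9}$$

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\theta_t]\le0 . \tag{10}$$

*Proof.* No policy has latency below $\ell_t^*$ in slot $t$, so

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\ell_t^*]\le\rho^*<\infty. \tag{11}$$

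Both terms on the left of (8) are nonnegative. Dropping the second gives $\ell_t\le R_0\ell_t^*$, and (9) follows from (11).

For (10), fix $T$. Let $\tau$ be the last slot in $\{1,\ldots,T\}$ with $\sum_{s<\tau}\theta_s\le\sqrt T$; slot $1$ always qualifies. For $\tau<t\le T$, the update (5) gives $Q(t)\ge\sum_{s<t}\theta_s>\sqrt T$. Dropping the first term of (8) therefore gives

$$\theta_t\le m_t+\frac{VR_0}{\sqrt T}\,\ell_t^*\qquad(\tau<t\le T).$$

Split the total overspending into the slots before $\tau$, the slot $\tau$, and the slots after $\tau$. Since $\theta_\tau\le b_\tau$,

$$\sum_{t=1}^T\theta_t\le\sqrt T+Z_T+\frac{VR_0}{\sqrt T}\sum_{t=1}^T\ell_t^* .$$

By Lemma 3 and (11), each term on the right has expectation $o(T)$. This proves (10). □

Theorem 1 implies [1, Theorem 4]. For $\lambda\in[0,1/8)$, we have $\varphi^2<2.62$ and $(1-\lambda)^2\ge1-8\lambda>0$. Hence $R_0\le R$, and (9) gives the bound (1) for every $B\ge0$. Inequality (10) is the budget constraint.

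Two other claims in [1] are not part of its Theorem 4, and we neither use nor reprove them. One is the iteration count of CGBA. The other is the bound $\rho^*+BD/V$ in [1, (30)] for a different algorithm, which minimizes $f$ exactly. Our argument relies on the factor $R_F$ and does not give that bound.

## VI. Conclusion

We have proved the performance guarantee of BDMA-based DPP from the single inequality (8). Its first term bounds the latency slot by slot, with no additive loss. Its second term shows that a large backlog forces nearly the cheapest decision. When the problem is feasible with finite latency and the price is periodic with iid integrable noise, this is enough to meet the budget.
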